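# Cross-Validation with Bias of Minimax Order for Analytic Discrepancies and Stationary Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias-corrected cross-validation criterion of Yanagihara, Yuan, Fujisawa and Hayashi estimates the predictive risk with bias $O(n^{-2})$ from $n$ independent observations. Under serial dependence its bias need not tend to zero. We determine how small the bias can be made for a stationary $\beta$-mixing sample. Our criterion adds to block cross-validation a correction obtained by extrapolating the Taylor coefficients of a weighted fit. Suppose that the discrepancy is bounded and analytic in the parameter, and that its expectation has a unique, nondegenerate minimum in the interior of a compact parameter set. With a fixed number of blocks, the bias is $O(n^{1-a})$ if $\beta(h)=O(h^{-a})$, and $O(\exp\{-c(n\log n)^{\gamma/(1+\gamma)}\})$ if $\beta(h)=O(\exp(-ah^\gamma))$. The criterion uses neither $a$ nor $\gamma$. A normal scale model shows that no estimator has a smaller worst-case bias, apart from a constant factor in the first rate and the value of $c$ in the second. In particular, the order $n^{-2}$ is uniformly attainable under polynomial mixing exactly when $a\ge3$. For unbounded discrepancies with sufficiently many derivatives and all moments, we obtain the bias $O(n^{1-a+\varepsilon})$ for every $\varepsilon>0$.

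*AMS 2020 subject classifications.* Primary 62F12; Secondary 62M10, 62C20.

*Key words:* Absolute regularity, Bias correction, Block cross-validation, Minimax bias, Model selection, Predictive discrepancy, Time series.

## 1. Introduction

Let $Y=(y_1,\dots,y_n)$ be consecutive observations from a strictly stationary sequence $(y_i)_{i\in\mathbb Z}$ of random vectors with unknown law. A candidate model, possibly misspecified, is fitted through a discrepancy $\psi(y|\theta)$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^q$. For a weight vector $w$, put

$$\hat\theta(w)=\arg\min_{\theta\in\Theta}\sum_{i=1}^n w_i\psi(y_i|\theta),$$

with ties broken lexicographically, and let $\hat\theta=\hat\theta(1_n)$. The predictive risk is the expected discrepancy of $\hat\theta$ on an independent copy of $Y$:

$$R_{\rm PD}=n\,{\rm E}[L(\hat\theta)],\qquad L(\theta)={\rm E}[\psi(y_1|\theta)].\tag{1}$$

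For independent data, the cross-validation (CV) criterion of Stone (1974) estimates (1) with bias $O(n^{-1})$. Yanagihara, Yuan, Fujisawa and Hayashi (2013), extending Yanagihara, Tonda and Matsumoto (2006), studied the class

$${\rm CV}(\lambda)=\sum_{i=1}^n\psi\big(y_i\,|\,\hat\theta(1_n-\lambda e_i)\big),\qquad 0\le\lambda\le1,\tag{2}$$

where $e_i$ is the $i$th unit vector. Their main theorem states that $\lambda=1-1/(2n)+O(n^{-2})$ reduces the bias to $O(n^{-2})$. Yanagihara and Fujisawa (2012) reached any fixed power of $n^{-1}$ by combining leave-$k$-out criteria. All these results assume independence.

For dependent data, Burman, Chow and Nolan (1994) deleted the neighbours of each validation point and added a first-order correction for the observations lost. Racine (2000) used validation blocks. We know of no earlier correction of arbitrary order in this setting, and of no earlier lower bound for the bias.

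In this paper, we construct one criterion whose bias adapts to the unknown rate of mixing. For bounded analytic discrepancies with a regular minimum, we prove that its bias has the smallest possible worst-case order under polynomial mixing, and the smallest possible order on the logarithmic scale under exponential mixing. For example, the minimax bias under geometric mixing lies between $\exp(-C\sqrt{n\log n})$ and $\exp(-c\sqrt{n\log n})$. Our smoothness and moment conditions are stronger than those stated for (2), while our condition on dependence is much weaker.

In Section 2, we define the criterion and bound its bias and the size of its correction term. In Section 3, we give lower bounds that hold for every criterion. In Section 4, we compare other criteria and identify the earlier ideas used here. Section 5 concludes. All proofs are in the Appendix.

## 2. A Bias-Corrected Block Cross-Validation Criterion

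For an integer $h\ge1$, let $\beta(h)$ be the total variation distance between the joint law of $((y_i)_{i\le0},(y_i)_{i\ge h})$ and the product of its two marginals. For real $x>0$, put $\beta(x)=\beta(\lceil x\rceil)$. We consider two rates, with $a,b,\gamma>0$:

- **(M1)** $\beta(h)\le bh^{-a}$ for all integers $h\ge1$.
- **(M2)** $\beta(h)\le b\exp(-ah^\gamma)$ for all integers $h\ge1$.

Independent data satisfy both for all $a,b,\gamma$. We take $\psi$ to be jointly measurable, and we assume (C0) together with one of (C1) and (C2). Here $\eta>0$, and $K$ is the order of the criterion defined below.

- **(C0)** $\Theta$ contains the closed ball of radius $\eta$ about a point $\theta_0$, and $L(\theta)-L(\theta_0)\ge\eta|\theta-\theta_0|^2$ on $\Theta$.
- **(C1)** For almost every $y$, $\psi(y|\cdot)$ is holomorphic on the open $\eta$-neighbourhood of $\Theta$ in $\mathbb C^q$, and its modulus there is at most a constant $M\ge1$.
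- **(C2)** For almost every $y$, $\psi(y|\cdot)$ has continuous derivatives up to order $K+q+2$ on the open $\eta$-neighbourhood of $\Theta$ in $\mathbb R^q$. The function and these derivatives are bounded there by $M(y)$, and $M(y_1)$ has finite moments of all orders.

Let $n\ge40$ and $N=\lfloor n/20\rfloor$, and choose integers $10\le V\le n$ and $2\le K\le N$. Divide $I_0=\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_V$, each of size $\lfloor n/V\rfloor$ or $\lceil n/V\rceil$. With $B_0=B_{V+1}=\emptyset$, the training sets are

$$I_v=I_0\setminus(B_{v-1}\cup B_v\cup B_{v+1}),\qquad v=1,\dots,V.$$

Write $u(I)=|I|^{-1}\sum_{i\in I}e_i$. The block CV criterion is

$${\rm BCV}=\sum_{v=1}^V\sum_{i\in B_v}\psi\big(y_i\,|\,\hat\theta(u(I_v))\big).\tag{3}$$

It is biased mainly because it trains on $I_v$ instead of $I_0$. To estimate this effect, we shorten all the training sets, which frees some observations, and then extrapolate back to their true lengths.

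Each of $I_0,\dots,I_V$ contains a run of consecutive indices of length at least $(7n/10-3)/2\ge6N$. For $0\le r\le5N$, form $I_v(r)$ by deleting $r$ consecutive indices from the first longest run of $I_v$ and moving all later indices $r$ steps to the left. Thus $I_v(0)=I_v$, and $I_v(r)$ is $\{1,\dots,n-r\}$ with an interval of length $n-|I_v|$ removed. When $r\ge4N$, it is well separated from the pilot and validation sets

$$P=\{n-3N+1,\dots,n-2N\},\qquad Q=\{n-N+1,\dots,n\}.$$

Define the weights

$$w_{v,r}(\lambda)=u(P)+\frac{\lambda}{|I_v|}\sum_{i\in I_v(r)}\{e_i-u(P)\}$$

and the Taylor coefficients

$$t_k(v,r)=\frac1{k!}\frac{d^k}{d\lambda^k}\,\frac1N\sum_{i\in Q}\psi\big(y_i\,|\,\hat\theta(w_{v,r}(\lambda))\big)\Big|_{\lambda=0}.\tag{4}$$

The derivatives in (4) are those given by implicit differentiation of the estimating equation at the single pilot fit $\hat\theta(u(P))$. We set $t_k(v,r)=0$ if that fit is on the boundary of $\Theta$ or has a singular Hessian.

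The $k$th coefficient is extrapolated to $r=0$ by a polynomial of degree $k$. The nodes and Lagrange weights are

$$r_{kj}=4N+j\lfloor N/k\rfloor,\qquad c_{kj}=\prod_{0\le l\le k,\ l\ne j}\frac{r_{kl}}{r_{kl}-r_{kj}},\qquad j=0,\dots,k.$$

Put

$$\Delta_k=\sum_{j=0}^kc_{kj}\sum_{v=1}^V\frac{|B_v|}{n}\{t_k(0,r_{kj})-t_k(v,r_{kj})\},$$

and let $\bar\Delta_k$ be the point of $[-2^{-k},2^{-k}]$ nearest to $\Delta_k$. The *extrapolated CV criterion* is

$${\rm ECV}={\rm BCV}+n\sum_{k=2}^K\bar\Delta_k.\tag{5}$$

The clipping allows us to take $K=N$ without knowing the mixing rate. Write

$$\tau_n=(n\log n)^{\gamma/(1+\gamma)}.$$

Our main result is the following (the proof is given in Appendix A.5).

**THEOREM 1.** *Assume* (C0) *and* (C1)*, and let $K=N$.*

1. *Under* (M1)*,*
$$|R_{\rm PD}-{\rm E}[{\rm ECV}]|\le CV^an^{1-a}.$$
2. *Under* (M2)*, if $V\le\tau_n/\log n$, then*
$$|R_{\rm PD}-{\rm E}[{\rm ECV}]|\le C\exp(-c\tau_n).$$

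*The positive constants $c$ and $C$ depend only on $\Theta,\eta,M$ and the constants in the mixing condition.*

Thus the single choice $V=10$, $K=N$ gives all these rates. Finite smoothness and unbounded data are covered by the next theorem (the proof is also given in Appendix A.5).

**THEOREM 2.** *Fix $V$ and an integer $K\ge2a+3$, and assume* (C0)*,* (C2) *and* (M1)*. Then, for every $\varepsilon>0$,*

$$R_{\rm PD}-{\rm E}[{\rm ECV}]=O(n^{1-a+\varepsilon}).$$

*If $M(y)$ is bounded, this also holds with $\varepsilon=0$.*

**EXAMPLE 1.** For a structural equation model fitted by normal theory, $\theta=(\mu',\xi')'$ and

$$\psi(y|\theta)=\log|\Sigma(\xi)|+(y-\mu)'\Sigma(\xi)^{-1}(y-\mu).$$

Suppose that (C0) holds and that $\Sigma(\xi)$ is real analytic and positive definite on a neighbourhood of $\Theta$. After reducing $\eta$, each derivative of $\psi$ is bounded by a multiple of $1+|y|^2$. Hence (C2) holds for every $K$ if $y_1$ has all moments, and (C1) holds if $y_1$ is bounded.

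The weights $c_{kj}$ can be exponentially large in $k$, but they multiply only terms of degree $k$ in the sampling error. The next theorem shows that the correction therefore adds little noise (the proof is given in Appendix A.6).

**THEOREM 3.** *Assume* (C0)*,* (C1) *and* (M1)*. For every $\varepsilon>0$ there is a constant $C$, independent of $n$, $V$ and $K$, such that*

$${\rm E}[({\rm ECV}-{\rm BCV})^2]\le C(V^{-1}+n^{2-a+\varepsilon}).$$

If $a>2$, the correction is bounded in mean square, and it tends to zero when $V\to\infty$. Under (M2), taking $V$ of order $\log n$ gives both a vanishing correction and the bias in Theorem 1.

## 3. Lower Bounds for the Bias of an Arbitrary Criterion

Consider the candidate model ${\rm N}(0,1/\theta)$ with the Kullback–Leibler discrepancy, for data taking two values:

$$\psi(y|\theta)=\theta y^2-\log\theta,\qquad\Theta=[1/4,2],\qquad y\in\{1,\sqrt2\}.\tag{6}$$

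Here $\theta_0=1/{\rm E}[y_1^2]\in[1/2,1]$ and $L''\ge1/4$ on $\Theta$. Every stationary law therefore satisfies (C0) and (C1) with $\eta=1/8$ and $M=8$.

Let $\bar\beta(h)\in(0,1]$ be a nonincreasing sequence tending to zero. Define the minimax bias

$$\mathcal B_n(\bar\beta)=\inf_{\hat R}\,\sup\,|R_{\rm PD}-{\rm E}[\hat R(Y)]|.$$

The infimum is over all estimators, including those that depend on $\bar\beta$. The supremum is over all stationary laws on $\{1,\sqrt2\}^{\mathbb Z}$ with $\beta(h)\le\bar\beta(h)$ for all $h$. The following theorem gives two lower bounds (the proof is given in Appendix A.7).

**THEOREM 4.** *In model* (6)*, there is an absolute constant $c>0$ such that, for all sufficiently large $n$,*

$$\mathcal B_n(\bar\beta)\ge c\,n\bar\beta(6n)\qquad\text{and}\qquad\mathcal B_n(\bar\beta)\ge c\max_{1\le h\le n}\bar\beta(h)(4n)^{-n/h-3}.$$

The first bound comes from rare episodes that last as long as the sample. The second comes from a weak parity constraint among about $n/h$ observations. Taking $h=\lceil(n\log n)^{1/(1+\gamma)}\rceil$ in the second bound and using Theorem 1, we obtain the following.

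**COROLLARY 1.** *In model* (6)*:*

1. *If $\bar\beta(h)=\min(1,bh^{-a})$, then $\mathcal B_n(\bar\beta)\asymp n^{1-a}$.*
2. *If $\bar\beta(h)=\min(1,be^{-ah^\gamma})$, then $-\log\mathcal B_n(\bar\beta)\asymp(n\log n)^{\gamma/(1+\gamma)}$.*

*The criterion* ECV *with $V=10$ and $K=N$ attains all these orders simultaneously. In the first case, the bias can be made uniformly $o(1)$ if and only if $a>1$, and uniformly $O(n^{-2})$ if and only if $a\ge3$.*

## 4. Other Model Selection Criteria

Dependence at a single lag is enough to defeat the whole class (2).

**EXAMPLE 2.** Let $y_i=\epsilon_i+\epsilon_{i-1}$, where the $\epsilon_i$ are independent symmetric signs. Take $\psi(y|\theta)=(y-\theta)^2$ and $\Theta=[-3,3]$. Then

$$R_{\rm PD}=2n+4-\frac2n,\qquad{\rm CV}(\lambda)=\Big(\frac n{n-\lambda}\Big)^2\sum_{i=1}^n(y_i-\bar y)^2.$$

Uniformly in $\lambda\in[0,1]$, it follows that

$$R_{\rm PD}-{\rm E}[{\rm CV}(\lambda)]=8-4\lambda+O(n^{-1}).$$

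For fixed $V$, the bias of BCV tends to $-4/(V-3)-8/(V-2)$. In contrast, (M2) holds for every $\gamma$, so the bias of ECV with $K=N$ is $O(\exp(-n^{\kappa}))$ for every $\kappa<1$.

Several parts of (5) have earlier sources. The criterion (3) is a form of the $hv$-block method of Racine (2000). Additive corrections for a reduced training set are due to Burman (1989) and Burman, Chow and Nolan (1994), and the use of continuously weighted fits follows (2). Removing bias by combining consecutive subsamples goes back to Quenouille (1949); see Chambers (2013) and Dhaene and Jochmans (2015) for versions of fixed order. Taylor expansion about an independent pilot is used by Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) to estimate smooth functionals from independent data.

The difficulty specific to (1) is that it depends on the joint law of all $n$ observations. Lemma A.2 handles this by an extrapolation whose error is explicit in the degree. Extrapolating and clipping each degree separately then gives both the adaptation in Theorem 1 and the bound in Theorem 3.

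## 5. Conclusion

Under (C0) and (C1), the mixing rate determines how far the bias of a risk estimator can be reduced in the worst case, and ECV reaches the orders in Corollary 1 without knowing that rate. The order $n^{-2}$ obtained from (2) for independent data remains attainable down to $\beta(h)=O(h^{-3})$, and no further.

The lower bounds concern the worst case, so particular models or processes may allow a smaller bias. We have not matched the constants in the exponential rates. The constants in the upper bounds are large, and we make no claim about performance in small samples or about the frequency of selecting the best model.

## Appendix

### A.1. Preliminaries

We repeatedly use the standard decoupling inequality, which follows by induction from the definition of $\beta$ (see Yu, 1994).

**(D)** Suppose that $j$ groups of indices occur one after another, with distance at least $h$ between successive groups. Then the joint law of the corresponding observations is within $(j-1)\beta(h)$, in total variation, of the product of the laws of the groups. Making the groups independent thus changes the expectation of a function bounded by $1$ by at most $2(j-1)\beta(h)$.

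Under (C1), let $\mathcal H$ consist of the square-integrable holomorphic functions on the complex $\eta$-neighbourhood of $\Theta$ that are real on $\Theta$. Under (C2), let $\mathcal H$ be the $L^2$-Sobolev space of order $K+q+2$ on the real neighbourhood. In both cases $\mathcal H$ is a separable real Hilbert space. After rescaling, its norm has the form

$$\|g\|^2=\int g_\zeta^2\,d\nu(\zeta),\tag{A1}$$

where $\nu$ is a probability measure. In the first case $g_\zeta$ runs over the real and imaginary parts of the values of $g$. In the second it runs over the values of $g$ and its partial derivatives.

Put $x_i=\psi(y_i|\cdot)\in\mathcal H$. Then ${\rm E}[x_i]=L$, and both $|(x_i)_\zeta|$ and $\|x_i\|$ are bounded by $M$ under (C1) and by $M(y_i)$ under (C2). Write

$$S_m=\sum_{i=1}^m(x_i-L),\qquad\mu_p={\rm E}\Big[\max_{m\le n}\|S_m/n\|^p\Big].$$

**LEMMA A.1.** *Assume* (C0) *and either* (C1) *or* (C2)*. There are $A\ge1$ and $\delta\in(0,1]$ with the following properties.*

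1. *$\sup_\Theta|g|\le A\|g\|$ for all $g\in\mathcal H$.*
2. *Each $f\in\mathcal H$ with $\|f-L\|<2\delta$ has a unique minimizer $T(f)$ on $\Theta$. It is interior and has a nonsingular Hessian.*
3. *For each $g\in\mathcal H$, the map $f\mapsto g(T(f))$ is $K+1$ times continuously differentiable on this ball. Its $k$th derivative divided by $k!$ is a $k$-linear form $G_k(g,f)$ of norm at most $A^{k+1}\|g\|$, for $0\le k\le K+1$.*

*Under* (C1)*, $A$ and $\delta$ depend only on $\Theta,\eta,M$.*

*Proof.* By (C0), $\nabla L(\theta_0)=0$, and the eigenvalues of $J=\nabla^2L(\theta_0)$ are at least $2\eta$.

Assume (C1), and temporarily drop the requirement that functions be real on $\Theta$. By the mean value property and Cauchy's inequalities, $g$ and its first three derivatives are bounded by $C\|g\|$ on the $\eta/2$-neighbourhood of $\Theta$. This gives Property 1.

Choose $\varrho\le\eta/4$ so that $\|\nabla^2L-J\|\le\eta/2$ on the closed complex ball $W$ of radius $\varrho$ about $\theta_0$. Then choose $\delta$ so that $\|f-L\|<4\delta$ implies

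$$\sup_W\|\nabla^2(f-L)\|\le\eta/2,\qquad|\nabla f(\theta_0)|\le\eta\varrho/2,\qquad2\sup_\Theta|f-L|<\eta\varrho^2.$$

The map $\theta\mapsto\theta-J^{-1}\nabla f(\theta)$ has Lipschitz constant at most $1/2$ on $W$ and moves $\theta_0$ by at most $\varrho/4$. It therefore has a unique fixed point $T(f)$ in $W$. Its iterates from $\theta_0$ are holomorphic in $f$ and converge uniformly, so $T$ is holomorphic.

If $f$ is real on $\Theta$, each of its minimizers satisfies $\eta|\theta-\theta_0|^2\le2\sup_\Theta|f-L|<\eta\varrho^2$. Such a point is an interior stationary point in $W$, and hence equals $T(f)$. Its Hessian is within $\eta$ of $J$. This proves Property 2.

We have $|g(T(f))|\le C\|g\|$ when $\|f-L\|<4\delta$. For $\|f-L\|<2\delta$, Cauchy's inequality in $k$ unit directions, each with radius $\delta/k$, bounds the norm of the $k$th derivative by $C\|g\|(k/\delta)^k$. Since $k^k\le e^kk!$, Property 3 follows for every $k$.

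Under (C2), Sobolev embedding on balls of radius $\eta$ bounds the derivatives of $g$ up to order $K+2$, and a Hölder seminorm of them, by $C\|g\|$ near $\Theta$. The same contraction argument on a real ball gives Property 2. The map $(f,\theta)\mapsto\nabla f(\theta)$ has $K+1$ bounded continuous derivatives on the relevant set, and the inverse Hessian has norm at most $1/\eta$. The implicit function theorem and the chain rule give Property 3. ∎

### A.2. Extrapolation in the Length of a Run

Since $r_{kj}\le5N$ and $\lfloor N/k\rfloor\ge N/(2k)$, we have

$$\sum_{j=0}^k|c_{kj}|\le\sum_{j=0}^k\frac{(10k)^k}{j!\,(k-j)!}\le(20e)^k.\tag{A2}$$

**LEMMA A.2.** *Let $2\le k\le N$ and $0\le v\le V$. For a measurable function $F$ with $|F|\le1$, put*

$$H(r)=|I_v|^{-k}\sum_{i_1,\dots,i_k\in I_v(r)}{\rm E}[F(y_{i_1},\dots,y_{i_k})].$$

*Then*

$$\Big|H(0)-\sum_{j=0}^kc_{kj}H(r_{kj})\Big|\le4k(20e)^k\,\beta\Big(\frac N{k+1}\Big).$$

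*Proof.* Let $0\le r\le5N$. The shortened run has length $m=m_0-r\ge N$, where $m_0$ is its original length. Shift time so that it is $\{1,\dots,m\}$. The rest of $I_v(r)$ is then $E^-\cup(m+E^+)$, where $E^-\subset\{\dots,-1,0\}$ and $E^+\subset\{1,2,\dots\}$ do not depend on $r$.

Put $h=\lfloor N/(k+1)\rfloor$. For a tuple $(i_1,\dots,i_k)$, let $z_1<\dots<z_s$ be its distinct entries in $\{1,\dots,m\}$, and add $z_0=0$ and $z_{s+1}=m+1$. Call a spacing $z_{l+1}-z_l$ *long* if it exceeds $h$. At least one spacing is long, because $(k+1)h\le m$.

The *type* of the tuple consists of the following information:

- for each entry, the element of $E^-$, the element of $E^+$, or the rank in $\{1,\dots,s\}$ to which it corresponds;
- for each spacing, either the fact that it is long or, if it is not, its exact value.

The list of types with at least one long spacing is finite and does not depend on $m$.

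Cutting at the long spacings divides the entries into at most $k$ nonempty groups, at distance at least $h+1$ from one another. The type determines the relative positions within each group. By stationarity, the expectation of $F$ with these groups made independent depends only on the type. By (D), it differs from the true expectation by at most $2k\beta(h+1)$.

Suppose that a type has $d\ge1$ long spacings and that its other spacings sum to $\sigma$. Its tuples correspond to the ways of writing $m+1-\sigma$ as an ordered sum of $d$ integers greater than $h$. Their number is

$$\binom{m-\sigma-dh}{d-1}.$$

The upper entry is nonnegative, since $\sigma+dh\le(k+1)h\le N$. This number is therefore given, for all $m\ge N$, by one polynomial in $m$ of degree $d-1\le k$.

Summing over types, we find that $H(r)$ is within $2k\beta(h+1)$ of a polynomial in $r$ of degree at most $k$, for all integers $0\le r\le5N$. Lagrange extrapolation is exact for that polynomial. The result follows from (A2) and $h+1\ge N/(k+1)$. ∎

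### A.3. A General Bound for the Bias

**THEOREM A.1.** *Suppose that $\|x_i\|\le M$, where $M\ge1$, and that the three properties in Lemma* A.1 *hold. For every integer $1\le l\le K$,*

$$|R_{\rm PD}-{\rm E}[{\rm ECV}]|\le6AMn\,\beta(n/V)+(CM)^{l+2}n\Big\{\beta\Big(\frac N{l+1}\Big)+\mu_{l+1}\Big\},$$

*where $C$ depends only on $A$ and $\delta$.*

*Proof. Step 1: decoupling.* Let $\rho_v={\rm E}[L(\hat\theta(u(I_v)))]$, so that $R_{\rm PD}=n\rho_0$. For $v\ge1$, the block $B_v$ is at distance at least $n/V$ from $I_v$. Apply (D) to $B_v$ and the at most two runs of $I_v$, and then to those runs alone. This shows that the training and validation observations are within $3\beta(n/V)$ of being independent. Hence

$$\Big|{\rm E}[{\rm BCV}]-\sum_{v=1}^V|B_v|\rho_v\Big|\le6AMn\,\beta(n/V).\tag{A3}$$

The sum $\sum_k\bar\Delta_k$ is bounded in absolute value by $1/2$. It depends only on the observations in $\{1,\dots,n-4N\}$, $P$ and $Q$. In this sum, replace the last two groups by copies that are independent of each other and of the whole sequence $(y_i)$. By (D), its expectation changes by at most $2\beta(N)$. We make this replacement for the rest of the proof.

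Let $f$ and $g$ be the averages of $\psi(y|\cdot)$ over the pilot and validation groups, respectively. Thus $f$, $g$ and $(y_i)$ are independent, and ${\rm E}[g]=L$.

*Step 2: pathwise bounds.* Put

$$U_{v,r}=\frac1{|I_v|}\sum_{i\in I_v(r)}(x_i-f),\qquad D=\max_{m\le n}\|S_m/n\|+\|f-L\|,$$

$$Z=1600\,eA^2MD/\delta,\qquad\Omega=\{\|f-L\|\le\delta\}.$$

The sum of $x_i-L$ over $I_v(r)$ is a signed sum of at most three partial sums. Since $|I_v|\ge6N$ and $N\ge n/40$,

$$\|U_{v,r}\|\le20D,\qquad{\rm E}[D^p]\le41^p\mu_p.\tag{A4}$$

The weighted objective in (4) is $f+\lambda U_{v,r}$. On $\Omega$ we therefore have $t_k(v,r)=G_k(g,f)[U_{v,r}^k]$, where $U^k$ denotes $k$ equal arguments. By (A2) and (A4),

$$1_\Omega|\Delta_k|\le2(20e)^kA^{k+1}M(20D)^k\le2^{-k}Z^k.\tag{A5}$$

We claim that

$$\Big|\sum_{k=2}^K\bar\Delta_k-1_\Omega\sum_{k=2}^l\Delta_k\Big|\le Z^{l+1}.\tag{A6}$$

If $Z\le1$, then $\Omega$ occurs and no term is clipped, so the difference is at most $\sum_{k>l}2^{-k}Z^k$. If $Z>1$, the two sums are bounded by $1/2$ and $Z^l/2$. This proves (A6).

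Next, $f+U_{v,0}$ is the average of $x_i$ over $I_v$. We claim that

$$\Big|L(\hat\theta(u(I_v)))-1_\Omega\sum_{k=0}^lG_k(L,f)[U_{v,0}^k]\Big|\le3AMZ^{l+1}.\tag{A7}$$

If $Z\le1$, the segment from $f$ to $f+U_{v,0}$ is within $21D\le\delta$ of $L$. Taylor's theorem then bounds the difference by $A^{l+2}M(20D)^{l+1}\le AMZ^{l+1}$. If $Z>1$, the first term is bounded by $AM$, and the second by $AM\sum_{k=0}^l(Z/2)^k\le2AMZ^l$. This proves (A7).

*Step 3: extrapolation.* Define

$$a_k(v,r)={\rm E}\big[1_\Omega G_k(L,f)[U_{v,r}^k]\big].$$

The form $G_k(g,f)$ is linear in $g$. By independence, $a_k(v,r_{kj})={\rm E}[1_\Omega t_k(v,r_{kj})]$. Also, $a_0(v,0)$ and $a_1(v,0)$ do not depend on $v$, because ${\rm E}[U_{v,0}|f]=L-f$.

For $k\ge2$, condition on $f$ and apply Lemma A.2 to the function

$$1_\Omega G_k(L,f)[x_{i_1}-f,\dots,x_{i_k}-f],$$

which is bounded by $A^{k+1}M(2M)^k$. This gives

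$$\Big|a_k(v,0)-\sum_jc_{kj}a_k(v,r_{kj})\Big|\le(CM)^{k+1}\beta\Big(\frac N{k+1}\Big).$$

Take expectations in (A7), and subtract the weighted average over $v\ge1$ from the case $v=0$. The terms with $k=0,1$ cancel, and we obtain

$$\Big|\rho_0-\sum_{v=1}^V\frac{|B_v|}n\rho_v-\sum_{k=2}^l{\rm E}[1_\Omega\Delta_k]\Big|\le(CM)^{l+1}\beta\Big(\frac N{l+1}\Big)+6AM\,{\rm E}[Z^{l+1}].$$

Combining this with (A3), (A4), (A6) and the replacement error in Step 1 proves the theorem. ∎

### A.4. Moments of Partial Sums

The first part of the next lemma uses a classical counting argument; compare Yokoyama (1980). The second uses blocking at two scales. Throughout, $\lceil(n\log n)^{1/(1+\gamma)}\rceil$ is denoted by $h_n$.

**LEMMA A.3.** *Suppose that $|(x_i)_\zeta|\le M$ for all $\zeta$.*

1. *Under* (M1)*, let $p\ge4$ be even and $p\ne2a$. Then, for all $m\ge1$,*
$${\rm E}\Big[\max_{j\le m}\|S_j\|^p\Big]\le CM^pm^{p-\min(a,p/2)},$$
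*where $C$ depends only on $a,b,p$.*
2. *Under* (M2)*, there are $c,\sigma>0$ and $n_0$, depending only on $a,b,\gamma$, such that for $n\ge n_0$ and all $p\ge2$,*
$$\mu_p\le n(2M)^p\{(4h_n^{-\sigma})^p+e^{-c\tau_n}\}.$$

*Proof.* By (A1) and Jensen's inequality, ${\rm E}\|S_m\|^p\le\sup_\zeta{\rm E}|(S_m)_\zeta|^p$. After division by $2M$, it is enough to bound the moments of $s_m=\xi_1+\dots+\xi_m$, where $\xi_i$ is a centred real function of $y_i$ with $|\xi_i|\le1$, and then to pass to the maximum.

*Part 1.* For a tuple in $\{1,\dots,m\}^p$, let $d$ be the largest distance from an entry to the nearest of the other $p-1$ entries. If $d\ge1$, one factor is isolated on both sides, and (D) gives $|{\rm E}[\xi_{i_1}\cdots\xi_{i_p}]|\le4\beta(d)$. In all cases this expectation is at most $C(d+1)^{-a}$ in absolute value.

If $d<\ell\le2m$, cut the ordered tuple at spacings of at least $\ell$. Every group has at least two entries, so there are at most $p/2$ groups. There are thus at most $C(m\ell)^{p/2}$ such tuples. Summing over dyadic $\ell$ yields

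$${\rm E}[s_m^p]\le Cm^{p/2}\sum_{j\ge0:\,2^j\le2m}2^{j(p/2-a)}\le Cm^\omega,\qquad\omega=p-\min(a,p/2)\ge2.$$

Every initial segment of $\{1,\dots,m\}$ is a disjoint union of dyadic intervals, at most one of each length. Hence

$$\Big({\rm E}\max_{j\le m}\|S_j\|^p\Big)^{1/p}\le CM\sum_{i\ge0:\,2^i\le m}(m2^{-i}2^{i\omega})^{1/p}\le CMm^{\omega/p}.$$

*Part 2.* Write $h=h_n$ and $\sigma=\min(1/10,\gamma/5)$. First let $m\le h$, and divide $\{1,\dots,m\}$ into blocks of length $\lceil h^{1/2}\rceil$, the last possibly shorter. Apply (D) and Hoeffding's inequality to the odd and the even blocks separately. For large $n$,

$$\Pr(|s_m|>h^{7/8})\le4\exp(-h^{1/4}/16)+2h\beta(h^{1/2})\le n^{-1}\exp(-h^{2\sigma}).\tag{A8}$$

Now let $m\le n$, and use blocks of length $h$. Call a block bad if its sum exceeds $h^{7/8}$ in absolute value. Put $j=\lceil nh^{-1-\sigma}\rceil$. By (D) and (A8), the probability that at least $j$ odd blocks are bad is at most

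$$n\beta(h)+n^j\{n^{-1}\exp(-h^{2\sigma})\}^j\le n\beta(h)+\exp(-nh^{\sigma-1}).$$

The same bound holds for the even blocks. For large $n$ we have $h^\gamma\ge\tau_n$ and $nh^{\sigma-1}\ge\tau_n$. Thus, outside an event of probability at most $e^{-c\tau_n}$,

$$|s_m|\le\lceil n/h\rceil h^{7/8}+2(j-1)h\le4nh^{-\sigma}.$$

It follows that ${\rm E}|s_m/n|^p\le(4h^{-\sigma})^p+e^{-c\tau_n}$. Bounding the maximum in $\mu_p$ by the sum over $m$ completes the proof. ∎

### A.5. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The bias is always at most $(2M+1)n$, so we may assume that $n$ is large.

Under (M1), fix an even $p\ge4$ with $p>2a$, and take $l=p-1$ in Theorem A.1. Lemma A.3 gives $\mu_p\le Cn^{-a}$. Moreover, $\beta(N/p)\le Cn^{-a}$ and $\beta(n/V)\le bV^an^{-a}$. This proves the first assertion.

Under (M2), take $l=\lfloor\tau_n/\log n\rfloor$, which is at most $N$ for large $n$. Both $n/V$ and $N/(l+1)$ are at least a positive multiple of $(n\log n)^{1/(1+\gamma)}$. The two mixing coefficients in Theorem A.1 are therefore $O(e^{-c\tau_n})$. Since $\log h_n\asymp\log n$, we also have $(4h_n^{-\sigma})^{l+1}\le e^{-c\tau_n}$. All remaining factors in Theorem A.1 and Lemma A.3 together are at most $n^2C^{l+2}=\exp\{o(\tau_n)\}$. This proves the second assertion. ∎

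*Proof of Theorem 2.* Since $K\ge2a+3$, there is an even $p\ge4$ with $2a<p\le K+1$. If $M(y)$ is bounded, the preceding argument under (M1) applies with $l=p-1$.

In general, fix $\varepsilon'>0$ and put

$$\psi_n(y|\theta)=\psi(y|\theta)\,1\{M(y)\le n^{\varepsilon'}\}.$$

Let $L_n$ be its mean. Because $M(y_1)$ has all moments, both $\|L_n-L\|$ and $\Pr(\max_{i\le n}M(y_i)>n^{\varepsilon'})$ are $O(n^{-d})$ for every $d$. Outside the latter event, $\psi$ and $\psi_n$ give the same $\hat\theta$ and the same ECV. Both versions of ECV are bounded in absolute value by $n+\sum_iM(y_i)$, and $L$ and $L_n$ are uniformly bounded on $\Theta$. By the Cauchy–Schwarz inequality, the two biases differ by $O(n^{-d})$ for every $d$.

For large $n$ we have $\|L_n-L\|<\delta$. The properties in Lemma A.1 then hold about $L_n$, with the same $A$ and with $\delta/2$ in place of $\delta$. Apply Theorem A.1 and Lemma A.3 to $\psi_n$, with $M=n^{\varepsilon'}$ and $l=p-1$. The bias is $O(n^{1-a+(2p+1)\varepsilon'})$, and $\varepsilon'$ is arbitrary. ∎

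### A.6. Proof of Theorem 3

By decreasing $a$ by less than $\varepsilon$, we may assume that $a\notin\{2,3\}$ and prove the bound with $\varepsilon=0$. We use the notation of Appendix A.3, but now $f$ and $g$ are the actual averages over $P$ and $Q$. The bounds (A4) and (A5) did not use independence, so they remain valid.

For $k\ge3$ we have $|\bar\Delta_k|\le2^{-k}Z^3$. This follows from (A5) when $Z\le1$, and from the clipping when $Z>1$. By Lemma A.3,

$$n^2{\rm E}[Z^6]\le Cn^{2-\min(a,3)}\le C(n^{2-a}+V^{-1}).$$

This controls the terms with $k\ge3$. It also controls $\bar\Delta_21\{Z>1\}$, which is bounded by $Z^3$.

It remains to treat $\Delta_21\{Z\le1\}$. If $a<2$, then (A5) gives the bound $n^2{\rm E}[Z^4]\le Cn^{2-a}$. Suppose that $a>2$. By bilinearity,

$$|\Delta_2|\,1\{Z\le1\}\le CZ\sum_{j=0}^2\sum_{v=1}^V\frac{|B_v|}n\|U_{0,r_{2j}}-U_{v,r_{2j}}\|.$$

The set $H=I_0(r)\setminus I_v(r)$ is an interval of length $n-|I_v|\le6n/V$, and

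$$U_{0,r}-U_{v,r}=\frac1n\sum_{i\in H}(x_i-L)-\frac{|H|}n(f-L+U_{v,r}).$$

By Lemma A.3 with $p=4$, the $L^4$ norm of this difference is at most $C(nV)^{-1/2}$, and that of $Z$ is at most $Cn^{-1/2}$. The inequalities of Hölder and Minkowski give $n^2{\rm E}[\Delta_2^21\{Z\le1\}]\le C/V$. ∎

### A.7. Proof of Theorem 4

Put $z_i=y_i^2-1\in\{0,1\}$ and $\pi=\Pr(z_1=1)$. In model (6),

$$\hat\theta=\frac n{n+z_1+\dots+z_n},\qquad R_{\rm PD}=n\,{\rm E}[\hat\theta-\log\hat\theta]+n\pi\,{\rm E}[\hat\theta].\tag{A9}$$

For each bound we construct four admissible processes, two with a plus sign and two with a minus sign, such that the signed sum of their laws of $(z_1,\dots,z_n)$ is zero. The signed sum of the expectations of any estimator is then zero, and so is that of the first term of $R_{\rm PD}$ in (A9). Hence

$$4\,\mathcal B_n(\bar\beta)\ge n\Big|\sum\pm\,\pi\,{\rm E}[\hat\theta]\Big|.\tag{A10}$$

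Both constructions use the following device. Mark each integer independently with probability $u$. Given a length $m$, call $\{t,\dots,t+m-1\}$ *special* if $t$ is its only marked point. Special intervals are disjoint, and whether an interval is special depends only on the marks inside it. A given point starts a special interval with probability $\kappa=u(1-u)^{m-1}$.

*The first bound.* Take $m=3n$ and $u=\bar\beta(6n)/(18n)$. Then $\kappa\ge5u/6$ and $n\kappa\to0$. For $\ell\in\{n,2n\}$, set $z_i=1$ on the first $\ell$ points of every special interval, and $z_i=0$ elsewhere. Call this stationary process $F_\ell$, and let $F'_\ell$ be the process $(1-z_i)$.

Each $z_i$ depends only on marks at distance less than $3n$ from $i$, so $\beta(j)=0$ for $j\ge6n$. If we erase all marks in $\{-3n+1,\dots,3n\}$, then $(z_i)_{i\le0}$ and $(z_i)_{i\ge1}$ become independent. The erasure changes the process with probability at most $6nu$. Comparing the joint laws and the two marginals gives $\beta(j)\le18nu=\bar\beta(6n)$ for all $j$. All four processes are therefore admissible.

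Every run of zeros or ones has length at least $n$, so $(z_1,\dots,z_n)$ changes value at most once. Under $F_\ell$, each pattern with one change has probability $\kappa$, and the pattern of all ones has probability $(\ell-n+1)\kappa$. Passing from $F_n$ to $F_{2n}$ thus moves mass $n\kappa$ from all zeros to all ones. Passing from $F'_n$ to $F'_{2n}$ moves the same mass in the opposite direction. We give plus signs to $F_{2n},F'_{2n}$ and minus signs to $F_n,F'_n$.

Let $d_\ell$ and $d'_\ell$ be the means of $\hat\theta$ under $F_\ell$ and $F'_\ell$. The corresponding values of $\pi$ are $\ell\kappa$ and $1-\ell\kappa$. The two values of $\pi{\rm E}[\hat\theta]$ therefore add up to

$$d'_\ell+\ell\kappa(d_\ell-d'_\ell).$$

Now $\hat\theta=1$ at all zeros and $\hat\theta=1/2$ at all ones. Hence $d'_{2n}-d'_n=n\kappa/2$ and $d_\ell-d'_\ell=1/2+O(n\kappa)$. The right side of (A10) is $n^2\kappa\{1+o(1)\}$, which proves the first bound.

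*The second bound.* Fix an integer $1\le h\le n$. Choose a set $\Lambda\subset\{1,\dots,n\}$ that contains $1$ and $n$, has successive differences at most $h$, and has $k\le n/h+2$ elements. Define a signed measure on $\{0,1\}^n$ by

$$\chi(z)=2^{-n}\prod_{i\in\Lambda}(1-2z_i).$$

Take

$$\pi\in\{1/2,\ 1/2+1/(4n)\},\qquad\epsilon\in\{0,\ \bar\beta(h)/2\},$$

and let $\Pi_\pi$ be the law of $n$ independent Bernoulli$(\pi)$ variables. Since $\Pi_\pi(z)\ge2^{-n}(1-1/(2n))^n\ge2^{-n-1}$, the measure $\Pi_\pi+\epsilon\chi$ is a probability law. If any one coordinate in $\Lambda$ is omitted, the remaining coordinates are independent Bernoulli$(\pi)$ under this law.

Take $m=n$ and $u=1/n$, so that $\kappa\ge1/(en)$. Given the marks, fill the special intervals independently according to $\Pi_\pi+\epsilon\chi$, and fill all other positions with independent Bernoulli$(\pi)$ variables. This defines a stationary process with marginal probability $\pi$.

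To bound $\beta(j)$, consider only the past $\{i\le0\}$ and the future $\{i\ge j\}$. A special interval with an endpoint in $\{1,\dots,j-1\}$ contributes independent Bernoulli variables to them. Every other special interval lies in the past, lies in the future, or contains $\{0,\dots,j\}$. There is at most one interval of the last kind.

Refill that interval, if it exists, according to $\Pi_\pi$. This changes the joint law by at most $\epsilon$ in total variation. It changes neither the law of the past nor that of the future, because each omits an endpoint of the interval. After the refilling, the conditional law given the marks is a product of a law for the past and a law for the future. These depend only on the past marks and only on the future marks, respectively. The past and future are then independent, and so $\beta(j)\le\epsilon$.

If $j>h$, an interval containing $\{0,\dots,j\}$ has one of its $\Lambda$-coordinates in $\{1,\dots,j-1\}$. The refilling then leaves the joint law of past and future unchanged, so $\beta(j)=0$. Thus $\beta(j)\le\bar\beta(j)$ for all $j$.

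The window $\{1,\dots,n\}$ omits an endpoint of every special interval other than the window itself. Its law is therefore $\Pi_\pi+\kappa\epsilon\chi$. This expression is a sum of a term depending on $\pi$ and a term depending on $\epsilon$, so its mixed difference over the four pairs $(\pi,\epsilon)$ vanishes. By (A10),

$$4\,\mathcal B_n(\bar\beta)\ge\frac{\kappa\bar\beta(h)}8\Big|\sum_z\hat\theta(z)\chi(z)\Big|.$$

Fix the coordinates outside $\Lambda$, and let $s\le n-k$ be their sum. Then

$$\sum_{j=0}^k(-1)^j\binom kj\frac n{n+s+j}=\frac{n\,k!}{(n+s)(n+s+1)\cdots(n+s+k)}\ge\frac1{2(2n)^k}.$$

Summing over the $2^{n-k}$ choices of those coordinates gives $\sum_z\hat\theta(z)\chi(z)\ge(4n)^{-k}/2$. Since $\kappa\ge1/(en)$ and $k\le n/h+2$, the second bound follows. ∎
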